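# On the limits of equivalence for allocation problems with incommensurable sizes

Claude

*Autonomous unpublished manuscript*

The solution of an integer programming problem ordinarily changes with its objective function. Burr and Graham found an exception (*On a class of equivalent linear and nonlinear integer programming problems*, Colloq. Math. Soc. János Bolyai 4, Balatonfüred, 1969): when items of two sizes are shared out, one allocation minimizes every sum of a convex function of the loads. We determine exactly how far this extends, under the assumption that some two of the sizes have an irrational ratio. It extends to three families of triples and to nothing else.

The problem is as follows. Let $S$ be a finite set of positive reals. An *instance* consists of an integer $r$ and finitely many items with sizes in $S$. An *allocation* $A$ divides the items into $r$ parts, and the *load* $z_i$ of a part is its total size. Given a convex function $f$ on the real line, we are to minimize

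$$f(A)=\sum_{i=1}^r f(z_i).$$

Write $A\preceq B$ if $f(A)\le f(B)$ for every convex $f$; this is the majorization order on loads. Call $A$ *universal* if $A\preceq B$ for every allocation $B$ of the instance. If there is such an $A$, then all strictly convex $f$ have the same minimizers, and so does $\sum_{i<j}|z_i-z_j|$. This is the equivalence of Burr and Graham.

Say that an instance has a *conflict* if no allocation both minimizes the largest load and maximizes the smallest. Then $e^{Kz}$ and $e^{-Kz}$ have no common minimizer for large $K$, so no allocation is universal.

**THEOREM:** *Let $S$ contain two sizes with irrational ratio. If $S$ has one of the forms*

$$\{a,b\},\qquad \{a,b,2a\},\qquad \{a,b,a+b\},\qquad \{a,b,\tfrac12(a+b)\},$$

*then every instance has a universal allocation. Otherwise some instance with $r=3$ or $r=4$ has a conflict.*

In particular, the equivalence fails for every rationally independent triple $1,\alpha,\beta$, and for every set of four or more sizes which are not all commensurable.

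The case $\{a,b\}$ is due to Burr and Graham. Lattice triangles of area $\frac12$, which we also use, appear in their paper and in the algorithm of McCormick, Smallwood and Spieksma for two job lengths (Math. Oper. Res. 26, 2001). Another well-behaved case, in which each size divides the next, was studied by Coffman, Garey and Johnson (J. Complexity 3, 1987). Individual conflicts are known. One which we recall from the work of Alon, Azar, Woeginger and Yadid (J. Scheduling 1, 1998) has items $13,9,9,6,6,6$, with competing loads $(13,18,18)$ and $(15,15,19)$. Schoot Uiterkamp (arXiv:2201.06596) relates simultaneous optimization under all shifts and scalings to submodularity, which is a stronger requirement than ours. We know of no earlier classification in terms of the sizes.

The proof takes eight lemmas. The first six construct conflicts, and the last two construct universal allocations.

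Throughout the lemmas $a/b$ is irrational and $\Lambda=\mathbb Za+\mathbb Zb$. A number $z\in\mathbb Qa+\mathbb Qb$ is uniquely $m(z)a+n(z)b$, and we also regard it as the point $(m(z),n(z))$ of the plane. A *lattice* is a discrete subgroup of rank two consisting of such points.

Conflicts will be recognized in one way. If one allocation has all loads above $L$, another has all loads below $U$, and none has all loads in $(L,U)$, then there is a conflict. The same holds if equality is permitted throughout at one end. The test is symmetric, so we may measure loads by a *height*, meaning $\pm(\text{load}-\text{constant})$.

**LEMMA 1:** *Let $\Gamma$ be a lattice and $s$ a nonzero rational linear form on the plane. There are $v_1,v_2,\ldots\in\Gamma$ such that consecutive terms form a basis, the numbers $v_k$ alternate in sign, $|v_k|$ decreases strictly to $0$, and $s(v_k)$ is positive and increases strictly to infinity.*

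*Each of the bases*

$$(x,y)=(v_k,v_{k-1}),\quad (v_k,v_k+v_{k-1}),\quad (v_{k+1},v_{k+1}+v_k)\tag{1}$$

*has $xy<0$ and $s(x),s(y)>0$. Every nonzero class of $\Gamma/2\Gamma$ contains a member of one of these bases, and contains $x+y$ for one of them.*

Proof: Choose a basis $g,h$ with $s(g)=0<s(h)$. Put $v_k=q_kh-p_kg$, where $p_k/q_k$, $k\ge1$, are the convergents of the irrational number $h/g$. The first assertions are standard properties of convergents. For the last, the three nonzero classes are those of $v_k$, $v_{k-1}$ and $v_k+v_{k-1}$.

In the next two lemmas $c$ is a third size. We describe a part by the integer triple $(m,n,\ell)$ counting its items of sizes $a,b,c$, and put $t=ma+nb+\ell c$. We identify $\Lambda$ with the triples having $\ell=0$.

**LEMMA 2:** *Let $s$ be one of the coordinates $m,n$. Let $x,y$ be a basis of $\Lambda$ with $t(x)t(y)<0$, and let $e$ be an integer triple with $\ell(e)=1$. Suppose that*

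$$0<s(e)<\min(s(x),s(y)),$$

*and that $2t(e)$ is nonzero and strictly between $t(x)$ and $t(y)$. Then $\{a,b,c\}$ has a conflict with $r=3$.*

Proof: Exchanging $x$ and $y$ if necessary, choose $\tau=\pm t$ so that $\tau(y)<0<2\tau(e)<\tau(x)$. Take $p\in\Lambda$ with $s(p)=s(y)-s(e)-1$ and with its other coordinate large. Then

$$A=(p+e,\ p+e,\ p+x-y),\qquad B=(p,\ p+x,\ p+2e-y)$$

consist of nonnegative triples and have the same sum, so they are allocations of one instance. Use the height $\tau-\tau(p)$, and put $D=\tau(x)-\tau(y)$. All heights in $A$ are positive, and all heights in $B$ are below $D$.

Suppose that an allocation has all heights in $(0,D)$. Write its parts as $p+\ell e+ix-jy$. The totals of $\ell,i,j$ are $2,1,1$. A part has height $\ell\tau(e)+i\tau(x)+j|\tau(y)|$, and its $s$-coordinate is

$$(\ell-1)s(e)-1+is(x)+(1-j)s(y).\tag{2}$$

If $j\ge1$, the bound $D$ forces $i\le0$, and then (2) is negative unless $\ell=2$. So one part has $\ell=2$ and $j\ge1$, while the other two have $\ell=0$ and $j\le0$. These two have positive height, so each has $i\ge1$. The first part therefore has $i\le-1$. For it, (2) is at most $s(e)-1-s(x)<0$, which is impossible.

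**LEMMA 3:** *If $2c\notin\Lambda$, then $\{a,b,c\}$ has a conflict with $r=3$.*

Proof: Apply Lemma 1 to $\Lambda$ with $s=n$, and put $\delta_k=|t(v_k)|$. If $\ell(e)=1$, then $2t(e)\notin\Lambda$; this excludes equality in the comparisons below. We claim that for infinitely many $k$ there is an $e$ with

$$\ell(e)=1,\qquad 0\le n(e)<n(v_k),\qquad |t(2e-v_k)|<\delta_{k-1}.\tag{3}$$

The argument is the usual one for the three-distance theorem. Take a large $k$ with $t(v_k)>0$. Among the triples satisfying the first two conditions and $2t(e)<\delta_k+\delta_{k-1}$, choose $e$ with $t(e)$ greatest.

If (3) fails, then $2t(e)<\delta_k-\delta_{k-1}$. Thus $e-v_{k-1}$ would be a better choice unless $n(e)<n(v_{k-1})$. Consequently $e-v_{k-1}+v_k$ satisfies the first two conditions, and the choice of $e$ gives

$$2t(e)+2\delta_{k-1}+2\delta_k>\delta_k+\delta_{k-1}.$$

Together these inequalities give $|t(2e-v_{k-1})|<\delta_k$, so (3) holds with $k-1$ in place of $k$. This proves the claim.

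Let $k\to\infty$ through values admitting (3), and put $e'=e-v_k$. Both $t(e)$ and $t(e')$ are nonzero and tend to $0$. Only finitely many triples with $\ell=1$ have $n$ and $t$ within given bounds, so $n(e)\to+\infty$ and $n(e')\to-\infty$. For large $k$, therefore, $m(e)<0<m(e')$. Also $m(v_k)$ and $m(v_{k-1})$ are negative.

Put $x=v_k$ and $y=v_k+v_{k-1}$. By (3), either $2t(e)$ is between $t(x)$ and $t(y)$, or $2t(e')$ is between $t(-x)$ and $t(-y)$. In the first case Lemma 2 applies to $x,y,e$ with $s=n$. In the second it applies to $-x,-y,e'$ with $s=m$, since

$$0<m(e')=m(e)+m(-x)<m(-x)<m(-y).$$

From now on all sizes lie in the plane, and we identify loads with points. When a sublattice of index two is specified, we call its points *even* and the other lattice points *odd*.

**LEMMA 4:** *Suppose that $c\notin\Lambda$ and $2c+hb=ga$, where $g,h$ are positive integers. Then $\{a,b,c\}$ has a conflict with $r=4$.*

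Proof: Let $\Gamma=\Lambda+\mathbb Zc$, with even sublattice $\Lambda$. If a part of load $z$ has $\ell$ items of size $c$, then $\ell$ has the parity of $z$. The part has $m(z)-g\ell/2$ items of size $a$ and $n(z)+h\ell/2$ of size $b$. Hence $\ell\ge\lambda(z)$, where $\lambda(z)$ is the least integer of that parity which is at least $\max(0,-2n(z)/h)$.

Apply Lemma 1 to $\Gamma$ with $s=n$. Two consecutive terms cannot both be even, so we may take $x=v_k$ odd and $y=v_{k-1}$, with $k$ large. Choose an odd $q$ with $n(x)\le n(q)<n(x)+1$, and with $m(q)$ so large that the counts of size $a$ in $A$ and $B$ below are nonnegative. Put

$$z=q-x-y,\qquad P=\lambda(z).$$

Since $n(z)<1-n(y)$, we may assume that $P\ge4$ and $n(y)\ge h$. Consider the loads

$$A=(q-y,\ q,\ q,\ q),\qquad B=(z,\ q+x,\ q+x,\ q-x).$$

The last three loads of $B$ are even and have $n\ge0$. So $B$ can be realized with $P$ items of size $c$, all in its first part, and this defines our instance. The loads of $A$ have the same sum, and each has $\lambda\le1$. Thus $A$ can be realized with the same items.

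Use the height $\pm(\text{load}-q)$ for which $q+y$ has positive height. All heights in $A$ are at most $0$. Since $|x|<|y|$, all heights in $B$ exceed $-|y|$.

Suppose that an allocation has all heights in $(-|y|,0]$. Write its loads as $q-ix-jy$, of height $i|x|-j|y|$. The totals of $i$ and $j$ are $0$ and $1$. A load with $j\ge1$ must have $i\ge1$. Unless it equals $z$, it has $n\le n(z)-n(y)$, and hence

$$\lambda\ge-2n(z)/h+2>P.$$

So exactly one part has $j\ge1$; its load is $z$, and it holds every item of size $c$. The other three parts are therefore even and have $j=0$. For each of them $i$ is odd and nonpositive. The total of $i$ is then at most $1-3$, a contradiction.

**LEMMA 5:** *The set $\{a,b,2a,2b\}$ has a conflict with $r=3$.*

Proof: Apply Lemma 1 to $\Lambda$ with $s=n$. Choose a basis (1) for which both coordinates of $x+y$ are odd, with $k$ so large that $n(x),n(y)\ge2$ and $m(x),m(y)\le-2$. Label it so that $x>0>y$, and put $D=x-y$. Define $z$ by

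$$m(z)=-m(x+y)-2,\qquad n(z)=n(x+y)-2.$$

Take the instance of total size $3z$ having exactly one item of size $a$ and one of size $b$. The points in

$$A=(z+x,\ z-y,\ z-D),\qquad B=(z-x,\ z+y,\ z+D)$$

have nonnegative coordinates. In each triple exactly one point has $m$ odd and exactly one has $n$ odd, so both triples can be realized. The loads of $A$ are below $z+D$, and those of $B$ are above $z-D$.

In any allocation some part contains neither of the two single items. Both coordinates of its load are even, so the load is $z+ix+jy$ with $i,j$ odd. If $i,j>0$ then $m<0$, and if $i,j<0$ then $n<0$. Hence $ij<0$, and the load differs from $z$ by at least $D$.

**LEMMA 6:** *If $c=\frac12(a+b)$, then $\{a,b,c,2c\}$ has a conflict with $r=4$.*

Proof: Let $\Gamma=\Lambda+\mathbb Zc$, with even sublattice $\Lambda$, and put $s=m-n$. Suppose the items of sizes $c$ and $2c$ in a part of load $z$ have total size $\ell c$. The possible values of $\ell$ are the integers of the parity of $z$ satisfying

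$$0\le\ell\le2\min(m(z),n(z))=m(z)+n(z)-|s(z)|.\tag{4}$$

Choose a basis (1), with $k$ large, having an even member. Call that member $x$; the other, $y$, is odd. The form $s$ takes every integer value on odd points. So we can choose $o=p+x/2$, with $p$ odd, such that $|s(o)|\le\frac12$ and both coordinates of $o$ are large. Let

$$A=(o+x/2+y,\ \ o+x/2-y,\ \ o-x/2,\ \ o-x/2),$$

and let $B$ be its reflection in $o$. Each has two odd loads. If $K$ is the larger of their two values of $\sum|s|$, then

$$K\le\max(s(x),2s(y))+s(x)+2.$$

Realize one which attains $K$ by taking each $\ell$ as large as (4) permits, using just two items of size $c$. This defines the instance. The other can be realized with the same items, by lowering its largest permitted values of $\ell$ in steps of two. By (4), every allocation of this instance has $\sum|s|\le K$.

Put $D=|x|/2+|y|$. One of $A,B$ has all loads above $o-D$, and the other has all loads below $o+D$. Suppose that an allocation has both properties. Write its loads as $o+ix/2+jy$ with $i$ odd. Since $xy<0$, each has $ij\ge0$, and so has

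$$|s|\ge s(x)/2+|j|s(y)-\tfrac12.$$

At least two parts contain no item of size $c$. They are even, so their $j$ is odd. Thus $\sum|s|\ge2s(x)+2s(y)-2$, which exceeds $K$ for large $k$.

We turn to universal allocations. We apply the order $\preceq$ and the word "universal" to families of unordered tuples of lattice points with a common sum. To *improve* some entries of a tuple is to replace them, keeping their sum, so as to lower $\sum z_i^2$.

Recall that a lattice triangle containing no lattice point but its vertices is *unimodular*: its vertices form an affine basis of the lattice. If every three of four points form such a triangle, the four form a parallelogram. Indeed, if three are $(0,0),(1,0),(0,1)$, the fourth must be $(1,1)$, $(1,-1)$ or $(-1,1)$. No two of these can occur together, so there is no such set of five points.

**LEMMA 7:** *Let $\Gamma$ be a lattice and $Q$ a bounded convex set. Consider the $r$-tuples from $Q\cap\Gamma$ with sum $z$, and suppose that there are some.*

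*(i) One of them is universal, and its distinct entries form part of an affine basis. It is the only tuple in which no three or fewer entries can be improved within $Q$.*

*(ii) Fix a sublattice of index two and an integer $P$ of the parity of $z$. Among the tuples with at most $P$ odd entries, if there are any, one is universal.*

Proof: Fix a strictly convex $f$. Consider the linear program of minimizing $\sum\mu_pf(p)$ over weights $\mu_p\ge0$ on $Q\cap\Gamma$, subject to

$$\sum\mu_p=r,\qquad \sum\mu_p\,(m(p),n(p))=(m(z),n(z)),\qquad \sum_{p\text{ odd}}\mu_p\le P.$$

For (i) omit the last constraint. We show that the solution is unique and integral.

By duality there are an affine function $h$ on the plane and a number $\pi\ge0$, with $\pi=0$ in (i), having the following properties. The function $G=f-h$ is at least $0$ at the even points of $Q$ and at least $-\pi$ at the odd ones. Every solution is supported on the set $Z$ where equality holds. If $\pi>0$, every solution has odd weight exactly $P$.

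Distinct lattice points are distinct real numbers, so strict convexity gives two facts.

(a) The convex hull of a set $T\subseteq Z$ contains no even point outside $T$. If $\pi=0$, or if all of $T$ is odd, it contains no lattice point outside $T$.

(b) Two different pairs of points with the same sum have different sums of $G$.

Suppose that $\pi=0$. By (a), any three points of $Z$ form a unimodular triangle, and any two have a primitive difference. By (b), $Z$ contains no parallelogram. So $Z$ is part of an affine basis, and the weights are uniquely determined integers.

Suppose that $\pi>0$. In the same way, the even points of $Z$ are part of an affine basis of the even sublattice. If $Z$ has just one odd point $p$, its weight is $P$. Since $z-Pp$ is even, the remaining weights are uniquely determined integers. The same holds if there is no odd point, when $P=0$.

It remains to consider two odd points $p,p+v\in Z$. By (a), $v$ belongs to a basis $v,w$ of $\Gamma$. As $v$ is even, $w$ is odd, so $p+iv+jw$ is even exactly when $j$ is odd. Suppose that $Z$ contains such a point with $|j|\ge2$. Its triangle with $p,p+v$ meets one of the lines $j=\pm1$ in the interval

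$$\left[\frac{i}{|j|},\ \frac{i+|j|-1}{|j|}\right].$$

This interval contains an integer, contrary to (a). Hence $Z$ lies on the lines $j=0,\pm1$.

By (a), the line $j=0$ contains no further point of $Z$. Each of the other two lines contains at most one, since two would differ by $v$ and contradict (b). The weights on these two lines have sum $r-P$. Their difference is the coefficient of $w$ in $z-rp$, which has the parity of $P-r$. So they are uniquely determined integers. The coefficient of $v$ then determines the weight of $p+v$ as an integer, and the total $P$ determines that of $p$.

Thus each strictly convex $f$ selects a single integral vertex of a fixed polytope. Along a segment joining two such functions, the sets on which the various vertices are optimal are closed, disjoint and finite in number. Hence the vertex does not depend on $f$. By adding $\varepsilon z^2$ and letting $\varepsilon\to0$, we see that it is optimal for every convex $f$.

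Finally, suppose that no three or fewer entries of a tuple can be improved, and take $f(z)=z^2$. Any three or fewer distinct entries solve the integer problem for their own sum, and therefore the linear program. So they lie in a set $Z$ with $\pi=0$. Four distinct entries would form a parallelogram, one of whose diagonal pairs improves the other. Hence all the entries lie in one set $Z$. Since $G\ge0$ on $Q\cap\Gamma$, the tuple is optimal for $f$, and the optimum is unique.

Part (i) is in substance the known result for two sizes. Part (ii) and the next lemma supply the two additional constraints which we need.

**LEMMA 8:** *Let $c=a+b$ or $c=\frac12(a+b)$, and let $\Gamma=\Lambda+\mathbb Zc$. Consider the $r$-tuples from $\Gamma$ with a given sum, with $m,n\ge0$ in every entry, and with $\sum|m-n|\le K$. If there are any, one is universal.*

Proof: Call these tuples feasible. They are finite in number, so it suffices to show that any two which are minimal under $\preceq$ are comparable. We shall place all minimal tuples on one chain.

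For a basis $\beta=\{v,w\}$ consisting of positive numbers, write points as $iv+jw$. Let $C(\beta)$ consist of all $r$-tuples with the given sum, feasible or not, in which each of $i,j$ varies by at most one. The sum determines how often each value of $i$, and each value of $j$, occurs. Thus $C(\beta)$ is a chain, descended by the improvements

$$p,\ p+v+w\ \longrightarrow\ p+v,\ p+w.\tag{5}$$

Its first member is the one in which $i-j$ varies by at most one. Its last is the one in which $i+j$ does.

If $v>w$, call $\beta'=\{v-w,w\}$ the *successor* of $\beta$. The coordinates for $\beta'$ are $i$ and $i+j$. So the last member of $C(\beta)$ is the first member of $C(\beta')$, and the chains along a sequence of successors join into one chain.

We next show that a minimal feasible tuple belongs to some $C(\beta)$. No lattice point lies strictly inside the segment joining two entries, or we could move both inward. Suppose that three entries span a triangle which is not unimodular. Lemma 7(i) replaces them by a different triple in that triangle with the same sum. The barycentric coordinates of the new points form a doubly stochastic matrix, so the sum of any convex function on the plane does not increase. This contradicts minimality. The entries therefore lie among the vertices of a fundamental parallelogram, as required.

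Call $\beta$ *wide* if one of $a,b,c$ lies in the interior of the cone spanned by $\beta$. If $\beta$ is not wide, none of the forms $m$, $n$, $m-n$ has opposite signs at $v$ and $w$, so (5) preserves feasibility. A minimal tuple in $C(\beta)$ is then its last member, and belongs to $C(\beta')$. In passing to $\beta'$, the largest values of $|m|$ and $|n|$ on the basis do not increase, while $v+w$ decreases. This can happen only finitely often. Hence every minimal tuple lies in $C(\beta)$ for a wide $\beta$.

It remains to show that the wide bases lie in one sequence of successors. We use the familiar nesting of Farey intervals. For four vectors in angular order in an open half-plane, the determinants satisfy

$$[x_1,x_3][x_2,x_4]=[x_1,x_2][x_3,x_4]+[x_1,x_4][x_2,x_3].\tag{6}$$

If the cones of two positive bases overlapped without being nested, this would give $1\ge2$. So overlapping cones are nested. In particular, a cone of a basis strictly inside that of $\{v,w\}$ lies in that of $\{v,v+w\}$ or $\{v+w,w\}$. Both of these have successor $\{v,w\}$. By induction on the sum of the coordinates of the inner basis, the outer one is reached from it by taking successors.

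Now $\{a,c\}$ and $\{c,b\}$ are bases of $\Gamma$. A wide cone overlaps one of their cones without lying inside it, and so strictly contains it. If $c=a+b$, both bases have successor $\{a,b\}$. If $c=\frac12(a+b)$, assume $a>b$ and put $d=a-c=c-b$. Their successors are $\{d,c\}$ and $\{d,b\}$, and the second of these is the successor of the first. In either case all wide bases lie in one sequence, which proves the lemma.

We can now prove the theorem, beginning with the sets in the list. The case $\{a,b\}$ is contained in the others. Fix an instance of total size $z$, and let $Q$ be the rectangle $0\le m\le m(z)$, $0\le n\le n(z)$. We consider the $r$-tuples with sum $z$ whose entries lie in $Q$ and in the lattice generated by the sizes.

For $\{a,b,2a\}$, let $P$ count the items of size $a$. A tuple can be realized exactly when at most $P$ entries have $m$ odd. Lemma 7(ii) applies.

For $\{a,b,a+b\}$, let $P$ count the items of size $a+b$. A tuple can be realized exactly when $\sum\min(m,n)\ge P$. As $\sum(m+n)$ is fixed, Lemma 8 applies.

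For $\{a,b,\frac12(a+b)\}$, let $P$ count the items of the last size. Let $N$ be the number of entries outside $\Lambda$, and put $M=\sum2\min(m,n)$. Always $N\le M$, and both have the parity of $P$. By (4), a tuple can be realized exactly when

$$N\le P\le M.$$

Let $A$ be universal subject only to $M\ge P$, by Lemma 8. Let $B$ be universal subject only to $N\le P$, by Lemma 7(ii). If either satisfies the other inequality, we are done. Otherwise

$$N(A)\ge P+2,\qquad N(B)\le M(B)\le P-2.$$

Changing three or fewer entries while keeping their sum changes $N$ by an even number, hence by at most two. Any such change within $Q$ therefore leaves $A$ with $M\ge N\ge P$, and leaves $B$ with $N\le P$. So no such change improves either tuple. Lemma 7(i) gives $A=B$, a contradiction.

For the converse, suppose that $S$ has no conflict with $r=3$ or $4$. Take any three sizes in $S$ which are not all commensurable. By Lemma 3 they span a rational plane, so they satisfy a primitive integer relation, unique up to sign. If a size has coefficient $u\ne0$, the other two are independent, and it has order $|u|$ modulo the lattice they generate. Lemma 3 gives $|u|\le2$.

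Write the relation with positive coefficients on both sides. If one side has two terms, Lemma 4 shows that both their coefficients are $1$. The relation is therefore

$$x=2y,\qquad x+z=y,\qquad\text{or}\qquad x+z=2y.\tag{7}$$

By Lemma 3 again, all of $S$ lies in one rational plane, in the open half-plane of positive numbers. It occupies at least two rays. By (7), two sizes on one ray have ratio $2$, so no ray holds three. If there are just two rays, then $S\subseteq\{a,2a,b,2b\}$. Lemma 5 excludes equality, so $S$ is in the list.

If $x,y,z$ lie on three different rays, in angular order, then (7) makes $y$ the sum or the mean of $x$ and $z$. In either case $[x,y]=[y,z]$. Sizes on four rays would thus satisfy

$$[x_1,x_2]=[x_2,x_3]=[x_3,x_4]=[x_1,x_3]=[x_2,x_4],$$

contrary to (6). With three rays, the equation $[x,y]=[y,z]$ forbids a second size on either outer ray. Two sizes on the middle ray would be the sum and the mean, which Lemma 6 excludes. So $S$ is again in the list, and the theorem is proved.

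The conflicts can be quite small. Take fifteen items of size $1$, eleven of size $\sqrt2$ and two of size $\sqrt3$. Lemma 2, with $s=n$, $x=(-10,7,0)$, $y=(-7,5,0)$ and $e=(-6,3,1)$, gives the allocations

$$(4,4,1;\ 4,4,1;\ 7,3,0),\qquad (10,1,0;\ 0,8,0;\ 5,2,2).$$

The first has all loads below $11.39$, and the second has all loads above $11.29$. No allocation has both properties.

The theorem also limits the method of pairwise improvement. By Lemma 1 of Burr and Graham, whether an allocation can be improved on two parts does not depend on the strictly convex $f$. In an instance with a conflict, every allocation admitting no such improvement must therefore fail to be optimal for some strictly convex $f$. So their theorem, with transformations of two parts, extends to no rationally independent triple $1,\alpha,\beta$. This argument says nothing about the transformations of three parts which they also suggested.

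Some of our conclusions pass to commensurable sizes. An instance has finitely many allocations, so the existence of a universal allocation is preserved under limits of the sizes, and a conflict survives small perturbations. The three families of triples thus have the equivalence property for all positive $a,b$. Among sets of $d\ge4$ distinct sizes, those having it form a closed set which is countable up to scaling.

The irrationality assumption cannot be dropped, however. For integers $k,l$, the set $\{1,k,l\}$ has the property. One allocates the items of sizes $k,l$ universally, and then adds the unit items one at a time to a least loaded part. This works by the standard fact that adding $1$ to a smallest entry preserves majorization between integer vectors. We have not classified the commensurable sets. Nor have we determined whether the conflicts of Lemmas 4 and 6 can always be obtained with three parts.
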